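\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
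\newtheorem{remark}{Remark}

\title{The Optimal Dimension-free Sample Complexity of\\ Score Matching for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model is trained by fitting one function from a class $\cH$ to the scores of the target at a grid of noise levels with spacing $\Delta$ and horizon $T$. Kumar, Nagaraj and Sarkar showed that, for an $L$-Lipschitz, time-regular and hypercontractive class, about $(L+1)^2T\log|\cH|/\epsilon^2$ samples give squared $L_2$ error $\epsilon^2$. Their bound grows as $\log\log d$ in the dimension and requires $\Delta=\widetilde O(d^{-3})$. We determine the dimension-free sample complexity of this problem up to absolute constants. With hypercontractivity constant $\kappa$ and failure probability $\delta$, it is
\[
\Big(\kappa^4+\frac{1+L\Delta}{\epsilon^2}\Big)\log\frac{|\cH|}{\delta}.
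\]
Ordinary denoising score matching attains this bound in every dimension, for every step size and horizon. It needs no smoothness of $\cH$, only a one-sided Lipschitz bound on the true score. The lower bound applies to all estimators, including those with outputs outside $\cH$. Thus smoothness is statistically free once $\Delta\le 1/L$, and its cost on coarser grids is unavoidable. The upper bound splits the regression noise into martingales in two different filtrations. The lower bound uses parity-weighted Gaussian mixtures and rapidly oscillating densities.
\end{abstract}

\section{Introduction}

Diffusion models \cite{HJA20,SSK21} sample from a distribution $\pi$ on $\R^d$ by reversing a process that turns $\pi$ into Gaussian noise. The reversal uses the score of the noised distribution at finitely many times. Its output is accurate when the time grid is fine enough and the squared score errors, weighted by the step lengths, have a small sum \cite{CCL23,BDDD24}. The scores are learned by denoising score matching (DSM) \cite{Vin11}, a least-squares regression on noised copies of $m$ samples from $\pi$. We ask how large $m$ must be when the score belongs to a hypothesis class $\cH$.

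The regression noise has squared length of order $d$, and analyses that treat each noise level separately have paid polynomial factors of $d$ in addition to the complexity of $\cH$ \cite{BMR20,GPPX24}. Kumar, Nagaraj and Sarkar \cite{KNS25} analyzed one regression over all levels and reduced this dependence to $\log\log d$. Their theorem needs every hypothesis to be smooth in space and time, and it needs more than $d^3$ levels per unit time. Its sample size is quadratic in the Lipschitz constant and linear in the horizon. We identify which of these costs belong to the problem. The dimension, the horizon and the smoothness of the hypotheses can all be removed. The Lipschitz constant survives only through its product with the step size.

\subsection{Our Contributions}

\textbf{(1)} We prove a \textbf{fully dimension-free} bound for DSM on an arbitrary grid. On a uniform grid, $O\big((\kappa^4+(1+L\Delta)/\epsilon^2)\log(|\cH|/\delta)\big)$ samples suffice (Theorems~\ref{thm:empirical} and~\ref{thm:main}).

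\noindent\textbf{(2)} We prove a \textbf{matching lower bound for all estimators}, simultaneously in $\kappa$, $L$, $\Delta$, $\epsilon$, $|\cH|$ and $\delta$ (Theorem~\ref{thm:lower}). For the empirical error of DSM, even the leading constant is sharp in the limits of fine and coarse grids (Proposition~\ref{prop:constant}).

\noindent\textbf{(3)} We show that \textbf{hypercontractivity cannot simply be dropped} from a dimension-free $L_2$ bound on a fixed grid (Corollary~\ref{cor:nohyp}). It can be dropped from the sampling guarantee (Theorem~\ref{thm:sampling}).

\subsection{Related work}

\paragraph{Score matching and diffusion models:}
We work in the model of \cite{BMR20,GPPX24,KNS25}, where a given class represents the score. For specific network classes and structured targets, estimation rates are given in \cite{YMP25,LYZ26,Zhu26}. Without a small hypothesis class, smoothness alone does not prevent a strong dependence on dimension \cite{WWY24,Bal26}. The DSM loss integrated over \emph{all} times is closely tied to the log-likelihood \cite{SDME21}, and Chewi et al.\ \cite{CKMM25} use this to prove asymptotic efficiency in parametric models. These likelihood identities do not hold on a fixed grid. Our lower bounds show that score estimation on such a grid can be harder than estimation of the distribution.

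\paragraph{Learning from dependent data:}
Tu et al.\ \cite{TFS24} study regression from many independent trajectories without mixing. We use two standard tools from least-squares theory: the offset argument of Liang et al.\ \cite{LRS15}, and a trajectory-level moment condition in the spirit of Ziemann and Tu \cite{ZT22}. The obstacle to applying them is that the DSM noise is not a martingale difference sequence along a trajectory. The idea of overcoming this with a backward filtration is due to \cite{KNS25}.

\paragraph{Martingale decompositions:}
In filtering theory, an integrated estimation error is the difference between the innovation process and the channel noise. Venkat and Weissman \cite{VW12} derive pointwise information--estimation identities in this setting, and Lyons and Zheng \cite{LZ88} bound additive functionals using martingales in two filtrations. Our decomposition is a discrete relative of these. The passage from curvature bounds to sub-Gaussian posteriors by exponential tilting is familiar from stochastic localization \cite{CE22}.

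\medskip
Section~\ref{sec:setup} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:technical} gives the lemmas behind the upper bounds, and Section~\ref{sec:hard} constructs the hard instances. Complete proofs are in the Appendix.

\section{Problem setup and preliminaries}\label{sec:setup}

\textbf{Notation:} Let $[n]=\{1,\dots,n\}$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. The Hellinger distance is given by $\hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies $\mathsf{TV}\le\hel\le\sqrt{\KL}$.

\medskip\noindent
\textbf{Ornstein--Uhlenbeck process:} Let $x_0\sim\pi$ and $dx_t=-x_t\,dt+\sqrt2\,dB_t$. Then $x_t=e^{-t}x_0+z_t$, where $z_t\sim\cN(0,\sigma_t^2\id)$ and $\sigma_t^2=1-e^{-2t}$. For $t>0$, the density $p_t$ of $x_t$ is smooth and positive, and the score is $s(t,x)=\nabla\log p_t(x)$.

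Fix $0=t_0<t_1<\dots<t_N=T$. Put $\cT=\{t_1,\dots,t_N\}$ and $\gamma_j=t_j-t_{j-1}$. The grid is \emph{uniform} if $t_j=j\Delta$. We write $x_j,z_j,\sigma_j,p_j$ for the quantities at time $t_j$. The noise added in step $j$ is
\[
w_j:=x_j-e^{-\gamma_j}x_{j-1}\sim\cN(0,\rho_j^2\id),\qquad \rho_j^2:=1-e^{-2\gamma_j}.
\]
The vectors $x_0,w_1,\dots,w_N$ are independent.

\medskip\noindent
\textbf{Score matching:} Let $\cH$ be a finite class of measurable maps $\cT\times\R^d\to\R^d$. Each of the $m$ i.i.d.\ samples starts an independent trajectory, marked by a superscript $(i)$. The DSM estimator $\hat f$ is any minimizer over $\cH$ of
\begin{equation}\label{eq:dsm}
\hat\cL(f):=\frac1m\sum_{i\in[m]}\sum_{j\in[N]}\gamma_j\Big\|f(t_j,x_j^{(i)})+\frac{z_j^{(i)}}{\sigma_j^2}\Big\|^2 .
\end{equation}
On a uniform grid this is exactly the estimator of \cite{KNS25}. The error of $f$ along one trajectory, its empirical error and its $L_2$ error are
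\[
Q^f:=\sum_{j\in[N]}\gamma_j\norm{f(t_j,x_j)-s(t_j,x_j)}^2,\qquad
\cL(f):=\frac1m\sum_{i\in[m]}Q^{f,(i)},\qquad
\cE(f):=\E\,Q^f .
\]
When $f$ depends on the data, the last expectation is over a fresh trajectory.

\section{Main results}\label{sec:main}

Our only smoothness assumption concerns the target.

\begin{assumption}[One-sided smoothness]\label{ass:smooth}
For each $j\in[N]$ there is $L_j\ge-1$ with $\nabla^2\log p_j(x)\preceq L_j\id$ for all $x\in\R^d$.
\end{assumption}

An $L$-Lipschitz score satisfies this with $L_j=L$. A log-concave target satisfies it with $L_j=0$, however ill-conditioned it is. Define
\[
\Lambda:=\max_{j\in[N]}\gamma_j(L_j+1),\qquad V:=1+\Lambda+\sqrt{1+2\Lambda},
\]
so that $2\le V\le2+2\Lambda$. On a uniform grid with $\Delta\le1$ and $L_j=L\ge0$, we have $V\le4+2L\Delta$.

\begin{theorem}[Empirical $L_2$ bound]\label{thm:empirical}
Let Assumption~\ref{ass:smooth} hold, let $s\in\cH$ and let $\delta\in(0,1)$. For every grid and every $m\ge1$, with probability at least $1-\delta$,
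\[
\cL(\hat f)\le\frac{8V\log(|\cH|/\delta)}{m}.
\]
\end{theorem}

To pass to the $L_2$ error we use a moment condition on whole trajectories.

\begin{assumption}[Trajectory hypercontractivity]\label{ass:hyp}
Every $f\in\cH$ satisfies $\E[(Q^f)^2]\le\kappa^4(\E\,Q^f)^2<\infty$.
\end{assumption}

By Minkowski's inequality, this follows from the condition used in \cite{KNS25}:
\begin{equation}\label{eq:levelhyp}
\E\norm{f(t,x_t)-s(t,x_t)}^4\le\kappa^4\big(\E\norm{f(t,x_t)-s(t,x_t)}^2\big)^2<\infty
\qquad(f\in\cH,\ t\in\cT).
\end{equation}

\begin{theorem}[$L_2$ error bound]\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:hyp} hold, let $s\in\cH$, and let $\epsilon>0$ and $\delta\in(0,1)$. For every grid, if
\[
m\ \ge\ \max\Big\{8\kappa^4,\ \frac{16V}{\epsilon^2}\Big\}\log\frac{2|\cH|}{\delta},
\]
then $\cE(\hat f)\le\epsilon^2$ with probability at least $1-\delta$.
\end{theorem}

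For an $L$-Lipschitz score, $N=\lceil(L+1)T\rceil$ equally spaced levels give $V\le4$. The sample size is then free of $d$, $L$ and $T$, and the number of levels does not involve $d$.

\begin{remark}[Misspecification and inexact minimization]\label{rem:misspec}
Under Assumption~\ref{ass:smooth} alone, with probability at least $1-\delta$, all $f,\bar f\in\cH$ satisfy
\[
\cL(f)\le3\cL(\bar f)+2\big(\hat\cL(f)-\hat\cL(\bar f)\big)+\frac{16V\log(2|\cH|/\delta)}{m}.
\]
This does not require $s\in\cH$. For a fixed comparator, $\cL(\bar f)$ has mean $\cE(\bar f)$. Under Assumption~\ref{ass:hyp}, Lemma~\ref{lem:tail} bounds $\cE(f)$ by twice the left side.
\end{remark}

The next theorem shows that each term in Theorem~\ref{thm:main} is necessary. An \emph{estimator} is any measurable, possibly randomized, map from $m$ clean samples to a vector field on $\cT\times\R^d$. It knows the family of possible targets and may simulate as much noise as it wishes. Its output need not lie in $\cH$.

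\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Fix a uniform grid with $\Delta\le1$ and $N\ge1$. Fix $L\ge2$, $\kappa\ge\kappa_0$, $\epsilon>0$, $\delta\in(0,\frac18]$ and an integer $M\ge2$. If
\[
1\le m\le c\Big(\kappa^4+\frac{1+L\Delta}{\epsilon^2}\Big)\log\frac M\delta,
\]
then there are a dimension $d$ and a family of at most $M$ distributions on $\R^d$, with class of scores $\cH$, such that:
\begin{enumerate}
\item $f(t,\cdot)$ is $L$-Lipschitz for all $f\in\cH$ and $t\in\cT$;
\item condition \eqref{eq:levelhyp} holds whichever member of the family is the target;
\item for every estimator $\hat s$, some target in the family gives $\bP(\cE(\hat s)>\epsilon^2)>\delta$.
\end{enumerate}
\end{theorem}

Call a sample size \emph{sufficient} if, for every $d$ and every class with $|\cH|\le M$, some estimator has $\bP(\cE(\hat s)>\epsilon^2)\le\delta$ on all targets that satisfy $s\in\cH$, Assumption~\ref{ass:smooth} with $L_j=L$, and Assumption~\ref{ass:hyp}. In the parameter range of Theorem~\ref{thm:lower}, the two theorems show that the least sufficient sample size is
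\[
m^\star\ \asymp\ \Big(\kappa^4+\frac{1+L\Delta}{\epsilon^2}\Big)\log\frac M\delta .
\]
This is optimality among bounds that hold in all dimensions. The dimension in Theorem~\ref{thm:lower} can be very large. The same construction shows that, without hypercontractivity, the dimension must reappear.

\begin{corollary}\label{cor:nohyp}
Fix a uniform grid with $\Delta\le1$, and let $M\ge2$, $\delta\in(0,\frac18]$ and $m\ge\frac18\log(M/\delta)$. For every $d\ge d_0(\Delta)$ there is a family of at most $M$ distributions on $\R^d$, with $2$-Lipschitz scores at all grid times, such that every estimator has
\[
\cE(\hat s)\gtrsim\frac{\log d\cdot\log(M/\delta)}{m}
\]
with probability greater than $\delta$ on some member of the family.
\end{corollary}

This obstruction does not affect sampling. Given $f$, the usual exponential integrator draws $\hat x_N\sim\cN(0,\id)$ and sets
\[
\hat x_{j-1}=e^{\gamma_j}\hat x_j+2(e^{\gamma_j}-1)f(t_j,\hat x_j)+\sqrt{e^{2\gamma_j}-1}\;G_j,\qquad j=N,\dots,2,
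\]
with independent standard Gaussians $G_j$. Let $P^f$ be the law of $(\hat x_1,\dots,\hat x_N)$, and let $P$ be the law of $(x_1,\dots,x_N)$.

\begin{theorem}[Sampling without hypercontractivity]\label{thm:sampling}
Under the hypotheses of Theorem~\ref{thm:empirical}, with probability at least $1-\delta$,
\[
\hel(P,P^{\hat f})\le5\,\hel(P,P^s)+17\sqrt{\frac{V\log(2|\cH|/\delta)}{m}}.
\]
\end{theorem}

The left side bounds the total variation distance between $p_{t_1}$ and the law of the output $\hat x_1$. The term $\hel(P,P^s)$ is the error of the sampler with exact scores. It does not involve the data, and it is controlled by discretization analyses such as \cite{CCL23,BDDD24}, whose step counts do depend on $d$.

Finally, the factor $8V$ in Theorem~\ref{thm:empirical} is exact at $\Lambda=0$ and as $\Lambda\to\infty$, already in one dimension.

\begin{proposition}[Sharp constant]\label{prop:constant}
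Fix $\theta\in(0,1)$ and consider either of the following settings.
\begin{enumerate}
\item $\pi=\cN(0,1)$ and $L_j=-1$, on a suitable uniform grid.
\item $\pi=\frac12\cN(R,1)+\frac12\cN(-R,1)$ and $L_j=R^2e^{-2t_j}-1$, on any fixed uniform grid, with $R$ large enough.
\end{enumerate}
For all small $\delta$ and then all large $m$, there is a class $\cH=\{s,f\}$ such that $\cL(\hat f)>(1-\theta)\,8V\log(|\cH|/\delta)/m$ with probability greater than $\delta$.
\end{proposition}

\noindent\textbf{Comparison with prior work:}
To our knowledge, the best earlier bound for this problem is Theorem~2 of \cite{KNS25}. It gives $\cE(\hat f)\lesssim\epsilon^2$ when
\[
m\gtrsim\kappa^2\max\Big\{\log\frac N\delta,\ \frac{(L+1)^2T}{\epsilon^2}\log\frac{B|\cH|}{\delta}\Big\},\qquad
B\asymp\log\frac{(L+1)dmN\log(1/\delta)}{\Delta}.
\]
It assumes \eqref{eq:levelhyp}, a uniform grid with $\Delta=\widetilde O(d^{-3})$ and $T\lesssim\log(1/\Delta)$, and that every $f\in\cH$ is $L$-Lipschitz in space and H\"older in time. Its proof takes $T>1$. That paper treats $\kappa$ as a fixed constant. With $\kappa$ normalized as in \eqref{eq:levelhyp}, its Paley--Zygmund step gives a probability of order $\kappa^{-4}$, so the prefactor should be read as $\kappa^4$ when $\kappa$ varies.

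Theorem~\ref{thm:main} concerns the same estimator and the same error. It replaces $(L+1)^2T$ by $1+L\Delta$, removes $B$ and $\log N$, and separates $\kappa$ from $1/\epsilon^2$. It also removes the conditions on the grid and on the smoothness of $\cH$.

Gupta et al.\ \cite{GPPX24} assume no smoothness and bound a quantile of the error at each level, with a sample size linear in $d$. They also show that a rare, distant mixture component obstructs learning in $L_2$. The scores in that example have large Lipschitz constants. In Corollary~\ref{cor:nohyp} the Lipschitz constant is $2$, and the error grows with the dimension instead.

\section{Technical results}\label{sec:technical}

Write $\xi_j:=-z_j/\sigma_j^2-s(t_j,x_j)$ for the regression noise. For measurable maps $g_1,\dots,g_N:\R^d\to\R^d$, define
\[
H(g):=\sum_{j\in[N]}\gamma_j\inner{g_j(x_j)}{\xi_j},\qquad Q(g):=\sum_{j\in[N]}\gamma_j\norm{g_j(x_j)}^2 .
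\]
Then $Q^f=Q(f-s)$. Let $H^f$ be the average of $H(f-s)$ over the $m$ trajectories. Expanding the square in \eqref{eq:dsm} gives
\begin{equation}\label{eq:excess}
\hat\cL(f)-\hat\cL(s)=\cL(f)-2H^f .
\end{equation}
We must therefore bound $H(g)$ in terms of $Q(g)$.

The vectors $\xi_1,\dots,\xi_N$ are strongly correlated. The Doob decomposition used in \cite{KNS25} handles this, but each of its increments involves $g_k$ at all later times, and bounding those sums costs a factor of $T$. We instead add and subtract the one-step label $-w_j/\rho_j^2$:
\begin{equation}\label{eq:split}
\xi_j=\alpha_j+\beta_j,\qquad
\alpha_j:=-\frac{w_j}{\rho_j^2}-s(t_j,x_j),\qquad
\beta_j:=\frac{w_j}{\rho_j^2}-\frac{z_j}{\sigma_j^2}.
\end{equation}
An observer who watches the trajectory backward sees $\alpha_j$ as fresh noise. An observer who also knows $x_0$ sees $\beta_j$ as fresh noise. The corresponding filtrations are
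\[
\cF_j:=\sigma(x_j,\dots,x_N),\qquad \cG_j:=\sigma(x_0,x_j,\dots,x_N).
\]

\begin{lemma}[Conditional sub-Gaussianity]\label{lem:mgf}
Under Assumption~\ref{ass:smooth}, for all $j\in[N]$ and $u\in\R^d$,
\[
\E\big[e^{\inner u{\alpha_j}}\,\big|\,\cF_j\big]\le e^{(\rho_j^{-2}+L_j)\norm u^2/2},\qquad
\E\big[e^{\inner u{\beta_j}}\,\big|\,\cG_j\big]= e^{(\rho_j^{-2}-\sigma_j^{-2})\norm u^2/2}.
\]
\end{lemma}

Both bounds control one direction at a time, so $d$ does not appear. The term $\rho_j^{-2}\approx1/(2\gamma_j)$ is large, but the weight $\gamma_j$ cancels it. The same weight turns $L_j$ into $\gamma_jL_j$. H\"older's inequality then joins the two martingales, without any information on their joint law.

\begin{lemma}[Exponential inequality]\label{lem:exp}
Under Assumption~\ref{ass:smooth}, for all measurable $g_1,\dots,g_N$ and all $\lambda\in\R$,
\[
\E\exp\Big(\lambda H(g)-\frac{V\lambda^2}{2}Q(g)\Big)\le1 .
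\]
\end{lemma}

Since this holds for every $\lambda$, no supremum norm of $g$ enters. In \cite{KNS25}, time regularity and a very small step size were needed to control exactly such a norm. Theorem~\ref{thm:empirical} follows from Lemma~\ref{lem:exp}, identity \eqref{eq:excess} and a union bound. To pass from empirical to population error we use a standard lower-tail bound for nonnegative variables (cf.\ \cite{Mau03}), applied once per trajectory.

\begin{lemma}[Lower tails]\label{lem:tail}
Let $\delta\in(0,1)$ and $\ell=\log(|\cH|/\delta)$.
\begin{enumerate}
\item If Assumption~\ref{ass:hyp} holds and $m\ge8\kappa^4\ell$, then with probability at least $1-\delta$, all $f\in\cH$ satisfy $\cE(f)\le2\cL(f)$.
\item With probability at least $1-\delta$, all $f\in\cH$ satisfy $\E\min\{Q^f,1\}\le2\cL(f)+2\ell/m$.
\end{enumerate}
\end{lemma}

\section{Hard instances}\label{sec:hard}

In this section the grid is uniform, $\Delta\le1$ and $L\ge2$. We look for perturbations of a density that are hard to detect but change the score substantially at one grid time.

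Let $\nu$ be a density on $\R^k$, and let $\phi:\R^k\to[-1,1]$ have mean zero under $\nu$. Let $\nu_t$ be the density at time $t$ of the process started from $\nu$, and put
\[
F_t(v):=\E_{x_0\sim\nu}[\phi(x_0)\mid x_t=v],\qquad J_t:=\E_{\nu_t}\norm{\nabla F_t}^2 .
\]
Noising takes $(1+\theta\phi)\nu$ to $(1+\theta F_t)\nu_t$. In both examples below, $F_t$ has bounded derivatives of every order, and we assume this throughout.

\paragraph{The family.}
Fix integers $n,r\ge1$, numbers $\eta,q\in(0,\frac12]$ and a scale $\tau>0$. Choose disjoint bounded open intervals $I_1,\dots,I_r$, each of standard Gaussian measure $q/r$. Choose smooth functions $\psi_l:\R\to[0,1]$, supported in $I_l$ and equal to $1$ on a set of Gaussian measure at least $q/(2r)$. For $a\in\{0,1\}^r$ let $\theta_a:=\eta\sum_la_l\psi_l$. Define $\pi_a$ as the law on $\R^{1+nk}$ of $(\tau u_0,v_1,\dots,v_n)$, where
\[
u_0\sim\cN(0,1),\qquad v_1,\dots,v_n\mid u_0\ \overset{\text{i.i.d.}}{\sim}\ \big(1+\theta_a(u_0)\phi\big)\nu .
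\]
The first coordinate decides whether the $n$ blocks are perturbed. A large $\tau$ makes this switch slow, so it adds almost no curvature. A \emph{code} is a set $\cA\subseteq\{0,1\}^r$ with at least two elements and pairwise Hamming distances at least $r/4$. We write $s_a$, $\E_a$ and $\cE_a$ for the score, expectation and $L_2$ error when the target is $\pi_a$.

\begin{lemma}[Geometry of the family]\label{lem:family}
Let $\cA$ be a code and let $t_*\in\cT$. Suppose that
\begin{enumerate}
\item[(a)] $\norm{\nabla^2\log((1+\theta F_t)\nu_t)}\le3L/4$ everywhere, for all $\theta\in[0,\eta]$ and $t\in\cT$;
\item[(b)] $0<\E_{\nu_t}\norm{\nabla F_t}^4\le4nJ_t^2$ for all $t\in\cT$;
\item[(c)] $n\eta^2\,\E_{\nu_{t_*}}F_{t_*}^2\le1$.
\end{enumerate}
Then the following hold for all large $\tau$. The scores $s_a$, $a\in\cA$, are $L$-Lipschitz at all grid times. For every target $\pi_a$ they satisfy \eqref{eq:levelhyp} with $\kappa^4=C_1/q$, where $C_1$ is an absolute constant. For every vector field $f$, at most one $a\in\cA$ has
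\[
\cE_a(f)<\Gamma:=\frac{q\,n\eta^2\,\Delta J_{t_*}}{500}.
\]
\end{lemma}

\begin{lemma}[Testing]\label{lem:test}
Let $M\ge2$ and $\delta\in(0,\frac18]$, and suppose that
\begin{equation}\label{eq:info}
mq\min\{1,n\eta^2\}\le\tfrac1{16}\log(M/\delta).
\end{equation}
There are $r$ and a code $\cA\subseteq\{0,1\}^r$ with $|\cA|\le M$ such that, for every $\tau$, any rule that guesses $a$ from $m$ samples of $\pi_a$ errs with probability greater than $\delta$ for some $a\in\cA$.
\end{lemma}

It remains to choose $\nu$ and $\phi$. The first choice is an oscillation. Perturbations of this type are classical, and Baliga \cite{Bal26} uses products of them to compare score error with relative entropy. It will give the terms $\kappa^4$ and $1/\epsilon^2$.

\begin{lemma}[Oscillation]\label{lem:osc}
Let $\nu=\cN(0,1)$ and $\phi(v)=\sin(\omega v)$, where $\omega^2\sigma_\Delta^2=y>0$. Condition (b) holds for every $n$, and condition (a) holds if $8\eta ye^{-y/2}\le\sigma_\Delta^2$. Moreover, $\E_{\nu_\Delta}F_\Delta^2\le e^{-y}$ and $\Delta J_\Delta\ge ye^{-y}/13$.
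\end{lemma}

The second choice gives the term $L\Delta/\epsilon^2$. Consider two unit Gaussians at distance of order $\sqrt L$. The posterior mean of the component's sign has slope of order $\sqrt L$, but only near the midpoint, which is rarely visited. We take enough independent copies that, with constant probability, exactly one of them is near its midpoint. The parity of the signs is then sensitive to that copy.

\begin{lemma}[Parity]\label{lem:parity}
Let $R=\sqrt L/2$, and let $t_*\in\cT$ with $t_*\le1$. Put
\[
\nu=\big(\tfrac12\cN(R,1)+\tfrac12\cN(-R,1)\big)^{\otimes k},\qquad \phi(v)=\prod_{i\in[k]}\tanh\big(Rv(i)\big).
\]
Condition (a) holds for every $k$ and every $\eta\le\frac12$, and condition (b) holds for all large $n$. For a suitable $k$, we have $J_{t_*}\ge L/240$.
\end{lemma}

The cost $L\Delta$ can thus be placed at any grid time in $(0,1]$. It is not caused by a singularity at time zero.

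\section{Conclusion}

On a uniform grid, the dimension-free sample complexity of score estimation is of order $(\kappa^4+(1+L\Delta)/\epsilon^2)\log(|\cH|/\delta)$. Denoising score matching attains it with one noising trajectory per sample. Two questions remain outside our analysis. Our hard instances are very high-dimensional, so a bound that is allowed a mild dependence on $d$ might depend more weakly on $L\Delta$. Also, our proof uses the trajectory coupling in \eqref{eq:dsm}, and we do not know whether Lemma~\ref{lem:exp} holds when the noise is drawn independently at each level.

\appendix
\bigskip\noindent
The proofs are arranged in five sections.
\begin{enumerate}
\item Section~\ref{app:martingale} proves the exponential inequality.
\item Section~\ref{app:erm} proves the empirical and $L_2$ error bounds.
\item Section~\ref{app:sampling} proves the sampling guarantee.
\item Section~\ref{app:lower} proves the lower bounds for all estimators.
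\item Section~\ref{app:constant} proves sharpness of the constant.
\end{enumerate}

\section{Martingale decomposition and concentration}\label{app:martingale}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Let $\mu$ be the law of $e^{-\gamma_j}x_{j-1}$ and let $\varphi$ be the density of $w_j$, so that $p_j=\mu*\varphi$. By the Markov property, the law of $w_j$ given $\cF_j$ is its law given $x_j$. We have
\[
\varphi(w)\,e^{-\inner uw/\rho_j^2}=e^{\norm u^2/(2\rho_j^2)}\varphi(w+u).
\]
Bayes' rule therefore gives
\begin{align}
\E\big[e^{\inner u{\alpha_j}}\,\big|\,x_j=x\big]
&=\frac{e^{-\inner u{s(t_j,x)}}}{p_j(x)}\int\varphi(x-x')\,e^{-\inner u{x-x'}/\rho_j^2}\,\mu(dx')\notag\\
&=\exp\Big(\frac{\norm u^2}{2\rho_j^2}+\log p_j(x+u)-\log p_j(x)-\inner u{\nabla\log p_j(x)}\Big).\label{eq:tilt}
\end{align}
By Taylor's theorem and Assumption~\ref{ass:smooth}, the last three terms sum to at most $L_j\norm u^2/2$. This proves the first claim, for every $x$ and $u$.

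For the second claim, note that $\cG_j=\sigma(x_0,z_j,w_{j+1},\dots,w_N)$. The vectors $\beta_j,z_j,w_{j+1},\dots,w_N$ are jointly Gaussian, centered and independent of $x_0$. Since $z_j=e^{-\gamma_j}z_{j-1}+w_j$, we have $\Cov(w_j,z_j)=\rho_j^2\id$. Hence
\[
\Cov(\beta_j,z_j)=\id-\id=0,\qquad \Cov(\beta_j)=\big(\rho_j^{-2}-2\sigma_j^{-2}+\sigma_j^{-2}\big)\id .
\]
Also, $\beta_j$ is uncorrelated with $w_k$ for $k>j$. So $\beta_j$ is independent of $\cG_j$ and has law $\cN(0,(\rho_j^{-2}-\sigma_j^{-2})\id)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Put $A=\sqrt{1/2+\Lambda}$ and $B=\sqrt{1/2}$, so that $(A+B)^2=V$. We have $\gamma_j(\rho_j^{-2}-1)=\gamma_j/(e^{2\gamma_j}-1)\le\frac12$ and $\sigma_j\le1$. It follows that
\[
\gamma_j(\rho_j^{-2}+L_j)\le A^2,\qquad \gamma_j(\rho_j^{-2}-\sigma_j^{-2})\le B^2 .
\]
Write $Q=Q(g)$, and split $H(g)=H_\alpha+H_\beta$ according to \eqref{eq:split}. For $\lambda\in\R$ let
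\[
Z_j:=\exp\Big(\lambda\gamma_j\inner{g_j(x_j)}{\alpha_j}-\frac{\lambda^2A^2}2\gamma_j\norm{g_j(x_j)}^2\Big).
\]
The vector $u=\lambda\gamma_jg_j(x_j)$ is a function of $x_j$, so Lemma~\ref{lem:mgf} gives $\E[Z_j\mid\cF_j]\le1$. The variables $Z_{j+1},\dots,Z_N$ are nonnegative and $\cF_j$-measurable. Conditioning on $\cF_1,\cF_2,\dots,\cF_N$ in turn gives $\E\prod_jZ_j\le1$. The same argument applies with $\beta_j,B,\cG_j$ in place of $\alpha_j,A,\cF_j$. Thus, for all real $\lambda$,
\begin{equation}\label{eq:two}
\E\,e^{\lambda H_\alpha-\lambda^2A^2Q/2}\le1,\qquad \E\,e^{\lambda H_\beta-\lambda^2B^2Q/2}\le1 .
\end{equation}
Take the conjugate exponents $p=(A+B)/A$ and $p'=(A+B)/B$. Since $pA^2+p'B^2=V$,
\[
\lambda H(g)-\frac{V\lambda^2}2Q
=\frac1p\Big(p\lambda H_\alpha-\frac{(p\lambda)^2A^2}2Q\Big)+\frac1{p'}\Big(p'\lambda H_\beta-\frac{(p'\lambda)^2B^2}2Q\Big).
\]
Exponentiate, and apply H\"older's inequality and \eqref{eq:two}.
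\end{proof}

\section{Empirical risk minimization and generalization}\label{app:erm}

\begin{proof}[Proof of Theorem~\ref{thm:empirical} and Remark~\ref{rem:misspec}]
Fix $f$. Apply Lemma~\ref{lem:exp} to $g=f-s$ with $\lambda=\pm1/(2V)$, and multiply over the $m$ independent trajectories. For each sign and each $\ell>0$, Markov's inequality gives
\begin{equation}\label{eq:dev}
\bP\Big(\pm H^f>\frac14\cL(f)+\frac{2V\ell}m\Big)\le e^{-\ell}.
\end{equation}
For the theorem, take $\ell=\log(|\cH|/\delta)$ and a union bound over $f\in\cH$ with the plus sign. Since $\hat\cL(\hat f)\le\hat\cL(s)$, identity \eqref{eq:excess} gives
\[
\cL(\hat f)\le2H^{\hat f}\le\frac12\cL(\hat f)+\frac{4V\ell}m .
\]
This rearranges to the claim.

For the remark, take $\ell=\log(2|\cH|/\delta)$ and use both signs. With probability at least $1-\delta$, all $f\in\cH$ satisfy
\[
\frac12\cL(f)-\frac{4V\ell}m\le\hat\cL(f)-\hat\cL(s)\le\frac32\cL(f)+\frac{4V\ell}m .
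\]
Combine the left inequality for $f$ with the right inequality for $\bar f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For part 1, let $Y=Q^f$. We may assume $\E Y>0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, every $\lambda>0$ gives
\[
\bP\big(\cL(f)\le\tfrac12\E Y\big)\le\exp\big(-\tfrac m2\lambda\,\E Y+\tfrac m2\lambda^2\,\E Y^2\big).
\]
With $\lambda=\E Y/(2\E Y^2)$, the right side is at most $e^{-m/(8\kappa^4)}\le\delta/|\cH|$. A union bound finishes this part.

For part 2, let $Y=\min\{Q^f,1\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\,e^{\frac12\E Y-Y}\le1$. By independence and Markov's inequality, $\frac12\E Y\le\frac1m\sum_iY^{(i)}+\ell/m$ with probability at least $1-e^{-\ell}$. The average is at most $\cL(f)$. Take a union bound over $\cH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:empirical} and part 1 of Lemma~\ref{lem:tail}, each with failure probability $\delta/2$. On the intersection of the two events,
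\[
\cE(\hat f)\le2\cL(\hat f)\le\frac{16V\log(2|\cH|/\delta)}m\le\epsilon^2 .\qedhere
\]
\end{proof}

\section{Sampling error}\label{app:sampling}

We stop the comparison of two samplers when the accumulated score error becomes large. The use of truncation to sample without an $L_2$ guarantee follows \cite{GPPX24}.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $\ell=\log(2|\cH|/\delta)$. By Theorem~\ref{thm:empirical}, part 2 of Lemma~\ref{lem:tail} and $V\ge2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:trunc}
\E_P\min\{Q^{\hat f},1\}\le(16V+2)\ell/m\le17V\ell/m .
\end{equation}
The rest of the argument holds for any fixed $f$. For measurable $\psi$ with values in $[0,1]$, the triangle inequality in $L_2$ gives
\begin{equation}\label{eq:transfer}
\sqrt{\E_{P'}\psi}\le\sqrt{\E_{P''}\psi}+\hel(P',P'').
\end{equation}
Put $g=f-s$ and $\zeta^2=\E_{P^s}\min\{Q^f,1\}$. Let $\tilde P$ be the path law of the sampler that uses $f$ at step $j$ when
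\[
S_j:=\sum_{k\ge j}\gamma_k\norm{g(t_k,\hat x_k)}^2\le1,
\]
and uses $s$ otherwise. The quantity $S_j$ is known before step $j$ is taken.

The Gaussian transitions that use $s$ and $f$ at step $j$ have relative entropy $2\tanh(\gamma_j/2)\norm{g(t_j,\hat x_j)}^2$, and $2\tanh(\gamma_j/2)\le\gamma_j$. By the chain rule,
\[
\hel^2(P^s,\tilde P)\le\KL(P^s\|\tilde P)\le\E_{P^s}\sum_j\gamma_j\norm{g(t_j,\hat x_j)}^2\mathbf 1\{S_j\le1\}\le\zeta^2 .
\]
Since $P^s(Q^f>1)\le\zeta^2$, inequality \eqref{eq:transfer} gives $\tilde P(Q^f>1)\le4\zeta^2$.

The densities of $\tilde P$ and $P^f$ agree on $\{Q^f\le1\}$, so both laws give the complement the same mass. Hence $\hel^2(\tilde P,P^f)\le8\zeta^2$, and $\hel(P^s,P^f)\le(1+\sqrt8)\zeta\le4\zeta$. Applying \eqref{eq:transfer} once more to bound $\zeta$, we obtain
\[
\hel(P,P^f)\le\hel(P,P^s)+4\zeta\le5\,\hel(P,P^s)+4\sqrt{\E_P\min\{Q^f,1\}} .
\]
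Now use \eqref{eq:trunc} and $4\sqrt{17}<17$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
\emph{The limit $\tau\to\infty$.} Fix $t\in\cT$. At time $t$, write the first coordinate as $\tau_tu$, where $\tau_t^2=e^{-2t}\tau^2+\sigma_t^2$, and write $v=(v_1,\dots,v_n)$ for the noised blocks. Then $u\sim\cN(0,1)$. Given $u$, the variable $u_0$ has law $\cN(\chi u,1-\chi^2)$, where $\chi=e^{-t}\tau/\tau_t\to1$. So the density of $(u,v)$ with respect to $\cN(0,1)\otimes\nu_t^{\otimes n}$ is
\[
D_a^\tau(u,v)=\E_{G\sim\cN(0,1)}\,D_a\big(\chi u+\sqrt{1-\chi^2}\,G,\ v\big),\qquad
D_a(u,v):=\prod_{b\in[n]}\big(1+\theta_a(u)F_t(v_b)\big).
\]
The function $D_a-1$ has bounded derivatives of every order and vanishes for $u$ outside a bounded set. Therefore $D_a^\tau\to D_a$ uniformly, together with its first two derivatives. Both functions are at least $2^{-n}$, so the same is true of their logarithms.

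Each derivative in the actual first coordinate carries a factor $1/\tau_t\to0$. Consequently, uniformly in $(u,v)$:
\begin{itemize}
\item $\nabla s_a$ converges to the block-diagonal matrix with blocks $0$ and $\nabla^2\log((1+\theta_a(u)F_t)\nu_t)(v_b)$, $b\in[n]$;
\item $s_{a'}-s_a$ converges to the bounded field $g=(0,g_1,\dots,g_n)$, where
\[
g_b=\frac{(\theta'-\theta)\nabla F_t(v_b)}{(1+\theta F_t(v_b))(1+\theta'F_t(v_b))},\qquad\theta=\theta_a(u),\quad\theta'=\theta_{a'}(u).
\]
\end{itemize}
The first statement and (a) give the Lipschitz claim. The second, with the uniform convergence of the densities, shows that all integrals below are the limits of their finite-$\tau$ versions. There are finitely many triples $(a,a',t)$. It thus suffices to prove the remaining claims, with some slack in the constants, for $g$ and the densities $D_a$.

Fix $a\ne a'$ in $\cA$. We have $|\theta-\theta'|\le\eta$, and $\theta=\theta'$ outside a set of Gaussian measure $q$. On a set $U$ of Gaussian measure at least $\frac r4\cdot\frac q{2r}=\frac q8$, we have $\{\theta,\theta'\}=\{0,\eta\}$.

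\emph{Hypercontractivity.} Let $S=\sum_b\norm{\nabla F_t(v_b)}^2$. The denominator of $g_b$ lies in $[\frac14,\frac94]$, so
\[
\tfrac{16}{81}(\theta-\theta')^2S\le\norm g^2\le16(\theta-\theta')^2S .
\]
Given $u$, the blocks are independent, with densities in $[\frac12,\frac32]$ relative to $\nu_t$. By (b),
\[
\E_a[S\mid u]\ge\tfrac12nJ_t,\qquad
\E_a[S^2\mid u]\le\tfrac32n\cdot4nJ_t^2+\tfrac94n^2J_t^2\le9n^2J_t^2 .
\]
Hence $\E_a\norm g^2\ge q\eta^2nJ_t/81>0$ and $\E_a\norm g^4\le2304\,q\eta^4n^2J_t^2$. This proves \eqref{eq:levelhyp} for large $\tau$, with $C_1=2\cdot2304\cdot81^2$.

\emph{Separation.} Take $t=t_*$ and $u\in U$. One of $D_a,D_{a'}$ equals $1$, and the other equals $\prod_b(1+\eta F_t(v_b))$. Also $\norm{g_b}^2\ge\frac49\eta^2\norm{\nabla F_t(v_b)}^2$.

Let $W_b=\prod_{b'\ne b}(1+\eta F_t(v_{b'}))$. Under $\nu_t^{\otimes n}$, this variable is independent of $v_b$ and has mean $1$. By (c), its second moment is at most $(1+\eta^2\E_{\nu_t} F_t^2)^n\le e$. Therefore
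\[
\E\min\{1,W_b\}=1-\tfrac12\E|W_b-1|\ge1-\tfrac12\sqrt{e-1}\ge\tfrac13 .
\]
Moreover, $\min\{D_a,D_{a'}\}\ge\frac12\min\{1,W_b\}$ for each $b$. Integrating against $\cN(0,1)\otimes\nu_t^{\otimes n}$ gives
\[
\int\norm g^2\min\{D_a,D_{a'}\}\ \ge\ \frac q8\cdot\frac49\eta^2\cdot nJ_{t_*}\cdot\frac16=\frac{qn\eta^2J_{t_*}}{108}.
\]
Every field $f$ satisfies $\norm{f-s_a}^2+\norm{f-s_{a'}}^2\ge\frac12\norm{s_a-s_{a'}}^2$ pointwise. Keeping only the level $t_*$, we find that for large $\tau$ and all $f$,
\[
\cE_a(f)+\cE_{a'}(f)\ge\frac\Delta2\int\norm{s_a-s_{a'}}^2\min\{D^\tau_a,D^\tau_{a'}\}\ge\frac{qn\eta^2\Delta J_{t_*}}{250}=2\Gamma .\qedhere
\]
\end{proof}

We use two standard testing inequalities \cite[Chapter~2]{Tsy09}. Fano's inequality states that a uniform index among $M$ values is guessed from data $X$ with error probability at least $1-(I+\log2)/\log M$, where $I$ is the mutual information between the index and $X$. The Bretagnolle--Huber inequality states that $\int\min\{dP,dP'\}\ge\frac12e^{-\KL(P\|P')}$.

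\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $\iota=q\min\{1,n\eta^2\}$. Condition on $u_0$ and bound the relative entropy of each block by its $\chi^2$-divergence. For all $a,a'$, this gives
\begin{equation}\label{eq:kl}
\KL(\pi_a\|\pi_{a'})\le n\,\E_{u_0}\int\frac{(\theta_a(u_0)-\theta_{a'}(u_0))^2\phi^2}{1+\theta_{a'}(u_0)\phi}\,d\nu\le2qn\eta^2 .
\end{equation}

\emph{Case $M\ge1/\delta$.} Let $r=\lceil8\log M\rceil$. By Hoeffding's inequality, a Hamming ball of radius $r/4$ has at most $2^re^{-r/8}\le2^r/M$ points. Greedy selection therefore gives a code with $M$ elements. Draw $a$ uniformly from it.

By \eqref{eq:kl} and convexity, the mutual information between $a$ and one sample is at most $2qn\eta^2$. It is also at most $q\log2$. Indeed, $u_0$ is independent of $a$. Given $u_0\in I_l$, the blocks depend only on the bit $a_l$, and otherwise they do not depend on $a$.

The samples are independent given $a$. By \eqref{eq:info}, their total information is at most $2m\iota\le\frac18\log(M/\delta)\le\frac14\log M$. Since $M\ge8$, Fano's inequality gives an error probability of at least $1-\frac14-\frac13>\delta$.

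\emph{Case $M<1/\delta$.} Let $r=1$ and $\cA=\{0,1\}$. The two error probabilities of any rule sum to at least $\int\min\{d\pi_0^{\otimes m},d\pi_1^{\otimes m}\}$. By \eqref{eq:kl}, this overlap is at least $\frac12e^{-2mqn\eta^2}$. It is also at least $(1-q)^m\ge e^{-2mq}$, because the two densities agree when $u_0\notin I_1$. By \eqref{eq:info}, $2m\iota\le\frac14\log(1/\delta)$. So one of the error probabilities is at least $\frac14e^{-2m\iota}\ge\frac14\delta^{1/4}$, which exceeds $\delta$ for $\delta\le\frac18$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Here $\nu_t=\nu$, and $x_0$ given $x_t=v$ has law $\cN(e^{-t}v,\sigma_t^2)$. Therefore
\[
F_t(v)=e^{-\omega^2\sigma_t^2/2}\sin(\omega e^{-t}v),\qquad F_t'(v)=A_t\cos(\omega e^{-t}v),\qquad A_t:=\omega e^{-t}e^{-\omega^2\sigma_t^2/2}.
\]
For every real $b$, $\E_\nu\cos^2(bv)=\frac12(1+e^{-2b^2})\ge\frac12$. Thus $J_t\ge A_t^2/2$, while $\E_\nu|F_t'|^4\le A_t^4$. This gives (b). Clearly $F_\Delta^2\le e^{-y}$, and for $\Delta\le1$,
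\[
\Delta J_\Delta\ge\frac{\Delta}{2(e^{2\Delta}-1)}\,ye^{-y}\ge\frac{ye^{-y}}{2(e^2-1)}\ge\frac{ye^{-y}}{13}.
\]
For $t\ge\Delta$ and $0\le\theta\le\eta\le\frac12$,
\[
\big|(\log(1+\theta F_t))''\big|\le2\eta|F_t''|+4\eta^2|F_t'|^2\le4\eta\omega^2e^{-y/2}=\frac{4\eta ye^{-y/2}}{\sigma_\Delta^2}.
\]
Under the stated condition this is at most $\frac12$. Since $(\log\nu)''=-1$ and $\frac32\le\frac34L$, condition (a) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Expanding the products shows that
\[
(1+\theta\phi)\nu=\sum_{\varsigma\in\{\pm1\}^k}2^{-k}\Big(1+\theta\prod_i\varsigma_i\Big)\,\cN(R\varsigma,\id).
\]
Noising replaces $R$ by $R_t=e^{-t}R$. Hence $F_t(v)=\prod_i\tanh(R_tv(i))$, and
\[
\nabla^2\log\big((1+\theta F_t)\nu_t\big)(v)=-\id+R_t^2\,\Cov_\theta(\varsigma\mid v).
\]
For $\theta=0$, the posterior of $\varsigma$ is a product measure, so its covariance is at most $\id$. For $\theta\le\frac12$, the posterior has density at most $3$ relative to that product measure. A variance is at most the mean squared deviation from any fixed constant, so $\Cov_\theta(\varsigma\mid v)\preceq3\id$. The eigenvalues of the Hessian therefore lie in $[-1,3L/4]$, which gives (a). Condition (b) holds for large $n$ because $\nabla F_t$ is bounded and $J_t>0$ at each of the finitely many grid times.

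Now let $t=t_*$, let $Y=R_tv(1)$ with $v\sim\nu_t$, and put $\mu=\E\sech^2Y$. The number $\mu$ does not depend on $k$. By independence of the coordinates,
\[
J_t=kR_t^2\,\E[\sech^4Y]\,(1-\mu)^{k-1}.
\]
The density of $Y$ is proportional to $\cosh(x)e^{-x^2/(2R_t^2)}$. Both $\sech^2x$ and $e^{-x^2/(2R_t^2)}$ decrease in $|x|$. Chebyshev's association inequality for the measure $\sech x\,dx$ gives
\[
\frac{\E\sech^4Y}{\mu}=\frac{\int\sech^3x\;e^{-x^2/(2R_t^2)}\,dx}{\int\sech x\;e^{-x^2/(2R_t^2)}\,dx}\ge\frac{\int\sech^3x\,dx}{\int\sech x\,dx}=\frac12 .
\]
Choose $k=\lceil1/(2\mu)\rceil$. Then $k\mu\ge\frac12$ and $(1-\mu)^{k-1}\ge1-(k-1)\mu\ge\frac12$. Thus $J_t\ge R_t^2/8\ge L/(32e^2)\ge L/240$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:nohyp}]
Put $\ell=\log(M/\delta)$, $t_*=\Delta$ and $\kappa_0^4=2C_1$. Suppose that (a), (b), (c) and \eqref{eq:info} hold. Take the code from Lemma~\ref{lem:test} and then $\tau$ from Lemma~\ref{lem:family}. Given an estimator $\hat s$, guess the unique $a$ with $\cE_a(\hat s)<\Gamma$, and guess arbitrarily if there is none. By Lemma~\ref{lem:test}, some target $\pi_a$ satisfies
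\begin{equation}\label{eq:reduction}
\bP\big(\cE_a(\hat s)\ge\Gamma\big)>\delta .
\end{equation}
We use this conclusion with two kinds of perturbation.

\emph{Rare, strong perturbations.} Let $0<q\le\min\{\frac12,\ell/(16m)\}$, so that \eqref{eq:info} holds. Use Lemma~\ref{lem:osc} with $\eta=\frac12$, $n>4$ and $y=\log(n/4)$. Then $n\eta^2e^{-y}=1$, which gives (c). Condition (b) holds, and (a) holds once $n$ exceeds a threshold depending only on $\Delta$. The dimension is $d=n+1$, and
\begin{equation}\label{eq:rare}
\Gamma\ge\frac{q\log(n/4)}{6500}.
\end{equation}
Taking $L=2$ and $q=\ell/(16m)$ proves Corollary~\ref{cor:nohyp}.

If $m\le\kappa^4\ell/(16C_1)$, take $q=C_1/\kappa^4$ instead. Then \eqref{eq:levelhyp} holds with the given $\kappa$. By \eqref{eq:rare}, $\Gamma>\epsilon^2$ for large $n$. This proves the theorem in this case.

\emph{Frequent, weak perturbations.} Now suppose $m>\kappa^4\ell/(16C_1)$, so that $m>\ell/8$. Take $q=\frac12$, let $n$ be large, and define $\eta$ by $n\eta^2=\ell/(8m)<1$. Then (c) and \eqref{eq:info} hold, and $C_1/q\le\kappa^4$.

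For large $n$, conditions (a) and (b) hold for Lemma~\ref{lem:osc} with $y=1$, and they also hold for Lemma~\ref{lem:parity}. Using the better of the two examples gives
\[
\Gamma\ge\frac{\ell}{8000\,m}\max\Big\{\frac1{13e},\frac{L\Delta}{240}\Big\}\ge c_2\,\frac{(1+L\Delta)\ell}m
\]
for an absolute constant $c_2>0$. Set $c=\min\{1/(32C_1),\,c_2/4\}$. In the present case $c\kappa^4\ell<m/2$. The hypothesis on $m$ therefore implies $m\le2c(1+L\Delta)\ell/\epsilon^2$. Hence $\Gamma\ge2\epsilon^2$, and \eqref{eq:reduction} completes the proof.
\end{proof}

\section{Sharpness of the constant}\label{app:constant}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Let $g$ be bounded with $\E\,Q(g)=1$, and suppose $V_0:=\E\,H(g)^2>0$. By Tweedie's formula $\E[\xi_j\mid x_j]=0$, so $H(g)$ is centered. For a fixed $b>0$, take $f=s+\sqrt{b/m}\,g$.

As $m\to\infty$, the law of large numbers gives $m\cL(f)\to b$ in probability. By \eqref{eq:excess} and the central limit theorem, $m(\hat\cL(f)-\hat\cL(s))$ converges in law to $\cN(b,4bV_0)$. The probability that $f$ is the unique minimizer therefore tends to
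\[
\bP\Big(\cN(0,1)>\sqrt{b/(4V_0)}\Big),
\]
which is $\exp(-(1+o(1))\,b/(8V_0))$ as $b\to\infty$. With $b=(1-\theta/2)\,8V_0\log(2/\delta)$, this exceeds $\delta$ for all small $\delta$. Since $(1-\theta/2)^2>1-\theta$, it suffices to find $g$ with $V_0\ge(1-\theta/2)V$.

\emph{Setting 1.} Here $\Lambda=0$, $V=2$ and $\xi_j=x_j-z_j/\sigma_j^2$. For $j\le k$,
\[
\Cov\big(z_j/\sigma_j^2,\ z_k/\sigma_k^2\big)=e^{-(t_k-t_j)}/\sigma_k^2 .
\]
Each $x_j$ has variance one. So, for fixed $N$ and $\Delta\to0$, we have $\Delta\,\Cov(\xi_j,\xi_k)\to1/(2\max\{j,k\})$. Let $g_j$ be a constant proportional to $j^{-1/2}$, as in the extremal sequence for Hardy's inequality. Since $\sum_{j<k}j^{-1/2}\ge2\sqrt k-2$,
\[
\lim_{\Delta\to0}V_0=\frac{\sum_{j,k\in[N]}(jk)^{-1/2}/\max\{j,k\}}{2\sum_{k\in[N]}1/k}
\ge\frac{\sum_{k\in[N]}k^{-3/2}(2\sqrt k-2)}{\sum_{k\in[N]}1/k}.
\]
The right side tends to $2$ as $N\to\infty$. Choose $N$ large and then $\Delta$ small.

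\emph{Setting 2.} Put $R_j=e^{-t_j}R$. Then $(\log p_j)''(x)=R_j^2\sech^2(R_jx)-1$, so Assumption~\ref{ass:smooth} holds with $\Lambda=\Delta R_1^2$. We have $\xi_1=\alpha_1$. Differentiating \eqref{eq:tilt} twice at $u=0$ gives
\[
\E[\xi_1^2\mid x_1=x]=\sigma_1^{-2}+(\log p_1)''(x)\ge R_1^2\sech^2(R_1x).
\]
Let $g_j=0$ for $j\ge2$, and let $g_1$ be supported in a small enough neighborhood of $0$. Then $V_0\ge(1-\theta/4)\Lambda$. Since $V/\Lambda\to1$ as $R\to\infty$, this is at least $(1-\theta/2)V$ for large $R$.
\end{proof}

\end{document}
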